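\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\hp}{\hat p}

\title{Contextual Shtarkov Sums without Duality:\\
Minimax Regret and Contextual NML from One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online prediction under logarithmic loss when an adversary chooses both contexts
and labels. Liu, Attias, and Roy (2024) proved that, for every class of sequential experts,
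the minimax regret is the supremum of the log contextual Shtarkov sum over context trees.
Their proof passes to a dual game through Sion's minimax theorem, solves that game by entropy
maximization, and uses two truncation arguments to control infinite losses. We prove the same
theorem, with no added assumption, by a five-line induction on the horizon. Once the regret is
exponentiated, a prediction followed by a worst-case label amounts to a sum over labels, and
the remaining suprema over contexts assemble into a tree. The same computation shows that
contextual Normalized Maximum Likelihood is minimax optimal, and it extends the regret formula
to countable label sets.
\end{abstract}

\section{Introduction}

Sequential probability assignment is a common model for universal compression, gambling, and
online forecasting \cite[Ch.~9]{CL06}. A learner announces a distribution for the next label,
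pays the negative log probability of the label that occurs, and is compared in hindsight with
the best expert in a class $\cF$. Without side information, Shtarkov \cite{Sht87} solved this
game exactly. Its value is the logarithm of the sum, over label sequences, of the maximum
likelihood, and it is attained by \emph{Normalized Maximum Likelihood} (NML).

When each label is preceded by an adaptively chosen context, Shtarkov's normalization is no
longer available, because it depends on contexts that the learner has not yet seen. Liu,
Attias, and Roy \cite{LAR24} nevertheless found an exact answer: take the Shtarkov sum along a
\emph{tree} of contexts, and then take the worst tree. They also identified an optimal
strategy, \emph{contextual NML} (cNML). Their formula is nearly as simple as Shtarkov's, but
its proof takes seven lemmas and a minimax theorem, where his takes a few lines. This raises
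the question we address:
\begin{center}
\emph{Does the contextual formula have a proof as elementary as the context-free one?}
\end{center}
It does. The learner cannot normalize over the whole future, but it can normalize over the
next label, since by then the current context is known. Doing so removes the learner from the
game one round at a time.

\paragraph{Main contributions.}
\begin{enumerate}
\item We give a short, self-contained proof of the minimax regret formula
\cite[Theorem~3.2]{LAR24}. It covers arbitrary context spaces, all finite label sets, and
arbitrary classes of sequential experts, including experts that predict probability zero. The
entire argument is Lemma~\ref{lem:one} and the five equalities
\eqref{eq:a}--\eqref{eq:e}.
\item We deduce the optimality of cNML \cite[Theorem~4.2]{LAR24} from the same equalities, by
a telescoping product.
\item We check that the proof also applies to time-varying context sets and to countably
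infinite label sets. Infinite label sets were left for future work in \cite{LAR24}.
\end{enumerate}

\paragraph{Related work.}
Rakhlin, Sridharan, and Tewari \cite{RST10} developed the analysis of online games through a
minimax swap followed by a passage to trees. This approach was applied to log loss in
\cite{RS15,BFR20}, and \cite{LAR24} follows it. Theorems~\ref{thm:main} and~\ref{thm:cnml}
below, and the definitions in them, are due to \cite{LAR24}. What we contribute is their proof.

The closest later result is by Jia, Polyanskiy, and Rakhlin \cite[Lemma~1]{JPR25}, who show
that nature loses nothing by committing to a context tree. Their lemma is stated for binary
labels, a real-valued convex loss, and an arbitrary real-valued comparator term. To reach
Theorem~\ref{thm:main} that way, one proves the lemma, allows for multiary labels and infinite
losses, and then applies Shtarkov's theorem on each tree. Our induction needs no intermediate
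reduction between games, and it yields Shtarkov's formula as the case of a single context.
Contextual Shtarkov sums are also treated in the lectures \cite{WS24}, and the monograph
\cite{WGS26} covers the minimax toolkit. Our step-by-step comparison in
Section~\ref{sec:persp} is with \cite{LAR24}; we have not examined the proofs in these three
later accounts.

Each ingredient we use is known. The one-round identity is Shtarkov's. Backward induction on
conditional game values is standard; see \cite{RSS12,KMB14}. Collecting nested suprema into a
tree, often called Skolemization, is used throughout \cite{RST10}, and an arbitrary comparator
term appears in \cite{JPR25}. Indeed, \cite[Appendix~B]{LAR24} applies the one-round identity,
in the form of \cite[Lemma~15]{MG22}, to read off cNML \emph{after} computing the conditional
values by duality. Our observation is that the identity computes those values as well, so that
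the duality argument can be dropped.

\section{Preliminaries}

\paragraph{Notation.}
The context space $\cX$ is any nonempty set, and the label space $\cY$ is finite and nonempty.
We write $\Delta(\cY)$ for the distributions on $\cY$, $\Delta^+(\cY)$ for those of full
support, and $y_{1:t}$ for $(y_1,\dots,y_t)$. A \emph{history} of length $t$ is an element of
$(\cX\times\cY)^t$, also written $(x_{1:t},y_{1:t})$.

Ratios take values in $[0,\infty]$, with $a/0=\infty$ for $a>0$ and $0/0=0$. For
$c,c'\in[0,1]$ we then have $a/(cc')=(a/c)/c'$, and division by $c$ commutes with sums and
suprema of elements of $[0,\infty]$. For $c=0$, the latter just says that a sum or supremum is
positive exactly when one of its terms is.

\paragraph{The game and its minimax regret.}
In round $t=1,\dots,T$, nature shows $x_t\in\cX$, the learner picks $\hp_t\in\Delta(\cY)$, and
nature shows $y_t\in\cY$. A \emph{sequential expert} is a map
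$f:(\cX\times\cY)^*\times\cX\to\Delta(\cY)$. For a class $\cF$ of such experts, the maximum
likelihood of a complete history is
\[
L(x_{1:T},y_{1:T}):=\sup_{f\in\cF}\prod_{t=1}^T f(x_{1:t},y_{1:t-1})(y_t)\in[0,1].
\]
The learner's total loss is $-\sum_t\log\hp_t(y_t)$, and the infimum of the experts' total
losses is $-\log L$. The \emph{regret} is their difference, so the \emph{minimax regret} is
\begin{equation}\label{eq:regret}
\cR_T(\cF)=\sup_{x_1}\inf_{\hp_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hp_T}\sup_{y_T}\;
\log\frac{L(x_{1:T},y_{1:T})}{\prod_{t=1}^T\hp_t(y_t)}.
\end{equation}
If both losses are infinite, the rule $0/0=0$ sets the regret to $-\infty$.
Remark~\ref{rem:conv} shows that every other convention gives the same $\cR_T(\cF)$.

\paragraph{Context trees.}
A \emph{context tree} $\bx$ of depth $T$ consists of maps $\bx_t:\cY^{t-1}\to\cX$ for
$1\le t\le T$. Along a path $\by\in\cY^T$ it produces the contexts
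$\bx(\by)=(\bx_1,\bx_2(y_1),\dots,\bx_T(y_{1:T-1}))$. At depth $0$ there is one tree and one
path, both empty. For $T\ge1$, a tree is the same thing as a root $x\in\cX$ together with an
arbitrary family $(\bx^y)_{y\in\cY}$ of trees of depth $T-1$, through
\begin{equation}\label{eq:tree}
\bx(y,\by')=\big(x,\bx^y(\by')\big),\qquad y\in\cY,\ \by'\in\cY^{T-1}.
\end{equation}

\subsection{Prior work: the Shtarkov sum in a single round}

We need only the one-round case of Shtarkov's result, and we include its proof.

\begin{lemma}[\cite{Sht87}]\label{lem:one}
For every $a:\cY\to[0,\infty]$,
\[
\inf_{p\in\Delta(\cY)}\sup_{y\in\cY}\frac{a(y)}{p(y)}=\sum_{y\in\cY}a(y).
\]
\end{lemma}

\begin{proof}
Let $A=\sum_y a(y)$. If $M=\sup_y a(y)/p(y)$ is finite, then $a(y)\le Mp(y)$ for all $y$, and
summing gives $A\le M$. The value $A$ is attained by $p=a/A$ if $0<A<\infty$, and by every $p$
otherwise.
\end{proof}

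\section{Minimax regret via induction on the horizon}\label{sec:main}

We now recall the complexity measure of Liu, Attias, and Roy, and prove their characterization.

\begin{definition}[Contextual Shtarkov sum \cite{LAR24}]
For a \emph{weight} $w:(\cX\times\cY)^T\to[0,\infty]$ and a context tree $\bx$ of depth $T$,
let
\[
S_T(w|\bx):=\sum_{\by\in\cY^T}w(\bx(\by),\by).
\]
The \emph{contextual Shtarkov sum} of $\cF$ on $\bx$ is $S_T(\cF|\bx):=S_T(L|\bx)$.
\end{definition}

\begin{theorem}[Main result: minimax regret {\cite[Theorem~3.2]{LAR24}}]\label{thm:main}
Every class $\cF$ of sequential experts satisfies, at every horizon $T$,
\[
\cR_T(\cF)=\sup_{\bx}\log S_T(\cF|\bx),
\]
where $\bx$ ranges over the context trees of depth $T$.
\end{theorem}

\begin{proof}
For a weight $w$, put
\[
V_T(w):=\sup_{x_1}\inf_{\hp_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hp_T}\sup_{y_T}\;
\frac{w(x_{1:T},y_{1:T})}{\prod_{t=1}^T\hp_t(y_t)}.
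\]
Since $\log:[0,\infty]\to[-\infty,\infty]$ is an increasing bijection,
$\cR_T(\cF)=\log V_T(L)$. So it suffices to show that
\begin{equation}\label{eq:claim}
V_T(w)=\sup_{\bx}S_T(w|\bx)\qquad\text{for every weight }w.
\end{equation}
We use induction on $T$. For $T=0$, both sides are the value of $w$ at the empty history. For
$T\ge1$, let $w_{x,y}$ be $w$ with its first context and label fixed to $(x,y)$. With $\bx'$
and $\bx^y$ ranging over trees of depth $T-1$,
\begin{align}
V_T(w)
&=\sup_x\inf_p\sup_y\;V_{T-1}\big(w_{x,y}/p(y)\big)
&&\text{(definition)}\label{eq:a}\\
&=\sup_x\inf_p\sup_y\;\frac{\sup_{\bx'}S_{T-1}(w_{x,y}|\bx')}{p(y)}
&&\text{(induction hypothesis)}\label{eq:b}\\
&=\sup_x\sum_y\sup_{\bx'}S_{T-1}(w_{x,y}|\bx')
&&\text{(Lemma~\ref{lem:one})}\label{eq:c}\\
&=\sup_x\sup_{(\bx^y)_{y\in\cY}}\sum_y S_{T-1}(w_{x,y}|\bx^y)
&&\text{(each term has its own tree)}\label{eq:d}\\
&=\sup_{\bx}S_T(w|\bx)
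&&\text{(by \eqref{eq:tree}).}\label{eq:e}
\end{align}
This is \eqref{eq:claim}.
\end{proof}

\begin{remark}[The convention for $\infty-\infty$ does not matter]\label{rem:conv}
Lemma~\ref{lem:one} also holds with the infimum over $\Delta^+(\cY)$. Indeed, if $A<\infty$,
take $u\in\Delta^+(\cY)$ and $\varepsilon>0$; then $p=(a+\varepsilon u)/(A+\varepsilon)$ makes
every ratio at most $A+\varepsilon$. The proof above therefore gives the same value when the
learner is restricted to $\Delta^+(\cY)$, and in that game its loss is always finite. Now
assign arbitrary regrets to the plays on which both losses are infinite. The resulting value
is at least \eqref{eq:regret}, which assigns them $-\infty$, and at most the value of the
restricted game. These two bounds coincide.
\end{remark}

\section{Contextual NML from the same recursion}\label{sec:cnml}

The minimizer in Lemma~\ref{lem:one} is explicit, so step \eqref{eq:c} also tells the learner
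what to play. For a history $h$ of length $t\le T$, let $L_h$ be $L$ with its first $t$ rounds
fixed to $h$.

\begin{definition}[Worst-case sum with prefix, and cNML \cite{LAR24}]\label{def:cnml}
For a history $h$ of length $t$, let
\[
W(h):=\sup_{\bx}S_{T-t}(L_h|\bx)\in\big[0,|\cY|^{T-t}\big].
\]
Given the history $h_{t-1}=(x_{1:t-1},y_{1:t-1})$ and the context $x_t$, cNML predicts
\[
\hp_t(y)=\frac{W(h_{t-1},x_t,y)}{Z_t},\qquad Z_t:=\sum_{y'\in\cY}W(h_{t-1},x_t,y'),
\]
if $Z_t>0$. If $Z_t=0$, it predicts any element of $\Delta^+(\cY)$.
\end{definition}

\begin{theorem}[Optimal algorithm {\cite[Theorem~4.2]{LAR24}}]\label{thm:cnml}
With regret defined as in \eqref{eq:regret}, cNML has regret at most $\cR_T(\cF)$ on every
sequence of contexts and labels. Moreover, each of its predictions is a minimax move in the
game that remains.
\end{theorem}

The reason is that $W$ shrinks in each round by at least the factor $\hp_t(y_t)$. The details
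are in Appendix~\ref{app:cnml}.

\section{Perspectives on the proof}\label{sec:persp}

\subsection{Alternating suprema and sums}

Unrolling \eqref{eq:a}--\eqref{eq:c} gives a form of Theorem~\ref{thm:main} with no trees:
\[
\cR_T(\cF)=\log\Big(\sup_{x_1}\sum_{y_1}\cdots\sup_{x_T}\sum_{y_T}L(x_{1:T},y_{1:T})\Big).
\]
With a single context the suprema disappear, leaving Shtarkov's formula. Moving all the suprema
to the front gives the value of the game in which the contexts are announced in advance. The
price of adaptive contexts thus lies entirely in the order of the operators.

\subsection{Comparison with the duality argument}

The proof in \cite[Appendix~A]{LAR24} has three stages. The induction omits all of them.
\begin{enumerate}
\item \emph{The minimax swap} (Lemmas A.1, A.4, and A.7 there) randomizes the labels, truncates
the learner's predictions, applies Sion's theorem in every round, and removes the truncation.
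We never exchange an infimum with a supremum, because \eqref{eq:c} evaluates the pair directly.
\item \emph{The solution of the dual game} (Lemmas A.3 and D.1) uses probabilistic trees, the
chain rule for entropy, and the conjugacy between negative entropy and log-sum-exp. In our
proof the sum over labels comes from adding the inequalities $a(y)\le Mp(y)$.
\item \emph{The removal of regularity} (Lemmas A.5 and A.6) smooths the experts, bounds the
effect on both sides of the formula, and takes a second limit. It is needed because the swap
was proved only for $L>0$. Lemma~\ref{lem:one} allows zero weights from the start.
\end{enumerate}
For cNML, \cite[Appendix~B]{LAR24} repeats the three stages with a prefix. In our proof a
prefix only changes the weight from $L$ to $L_h$, which \eqref{eq:claim} already covers.

\section{Discussions}

The characterization of minimax regret by contextual Shtarkov sums rests on two facts: one
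round of the game is solved by normalization, and the subtrees below different labels can be
chosen independently. No property of the experts is used beyond $L\ge0$. Both facts persist
for time-varying context sets and countable label sets; see Appendix~\ref{app:more}. For
densities on an uncountable label space, the sums become integrals and step \eqref{eq:d} calls
for a measurable choice of subtrees. We do not treat that case.

\appendix

\section{Proofs for Section~\ref{sec:cnml}}\label{app:cnml}

\begin{proof}[Proof of Theorem~\ref{thm:cnml}]
Let $h$ have length less than $T$. The equality of \eqref{eq:c} and \eqref{eq:e}, for the
weight $L_h$, reads
\[
W(h)=\sup_x\sum_y W(h,x,y).
\]
Hence $Z_t\le W(h_{t-1})$. Whether or not $Z_t=0$, it follows that
\[
W(h_t)=Z_t\,\hp_t(y_t)\le W(h_{t-1})\,\hp_t(y_t).
\]
Iterating gives $L(h_T)=W(h_T)\le W(h_0)\prod_t\hp_t(y_t)$. So the regret is at most
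$\log W(h_0)$, which equals $\cR_T(\cF)$ by Theorem~\ref{thm:main}.

For the second assertion, leave aside the loss that the learner has already paid. By
\eqref{eq:claim}, predicting $p$ in round $t$ leads to the value
$\log\sup_y\big(W(h_{t-1},x_t,y)/p(y)\big)$. By the proof of Lemma~\ref{lem:one}, $\hp_t$
minimizes this quantity.
\end{proof}

The algorithm in \cite{LAR24} tests whether some expert gives $h_{t-1}$ positive likelihood.
This is equivalent to our test $Z_t>0$. If no expert does, then $L$ vanishes on every
continuation, so $Z_t=0$. If $f$ does, continue with $x_t$ and any later contexts, choosing in
each round a label to which $f$ gives positive probability. This continuation has $L>0$, so
$Z_t>0$.

\section{Additional discussions}\label{app:more}

\subsection{On time-varying context sets}

As in \cite[Appendix~C]{LAR24}, suppose that $x_t$ must lie in a nonempty set
$\cX_t(h_{t-1})\subseteq\cX$. Call a tree \emph{consistent} if it obeys these constraints along
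every path. Then Theorem~\ref{thm:main} holds with the supremum over consistent trees. To see
this, prove \eqref{eq:claim} for all weights and all systems of constraints at once. Fixing the
first round to $(x,y)$ leaves a system of constraints for $T-1$ rounds. A tree is consistent
exactly when its root $x$ lies in $\cX_1$ and each subtree $\bx^y$ is consistent for the system
left by $(x,y)$. The subtrees are still chosen independently, so
\eqref{eq:a}--\eqref{eq:e} hold with the suprema restricted accordingly.

\subsection{On countable label sets}

Theorem~\ref{thm:main} holds for countably infinite $\cY$, where both sides may be $+\infty$.
Lemma~\ref{lem:one} and Remark~\ref{rem:conv} apply as written, and sums of nonnegative terms
may be regrouped freely. Only step \eqref{eq:d} needs comment. It asserts that, for functions
$g_y$ with values in $[0,\infty]$,
\[
\sum_y\sup_{\bx'}g_y(\bx')=\sup_{(\bx^y)_{y\in\cY}}\sum_y g_y(\bx^y).
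\]
The inequality $\ge$ holds term by term. For $\le$, the finite case shows that every finite
partial sum on the left is at most the right-hand side.

\end{document}
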